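# Generalization Bounds without Overlap: A Sharp Threshold for Identifying Causal Effects under Weak Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observational studies in medicine and the social sciences adjust for ever more covariates. This makes ignorability more plausible, but it also makes treatment more predictable, until the treatment groups no longer overlap. Johansson, Shalit, Kallus and Sontag conjectured that causal effects may remain identifiable in this situation when the covariates are individually weak confounders. We determine exactly when this is true for weakly dependent binary covariates. Suppose that interactions of order $\kappa_j$ approximate the expected outcome to within $e^{-j}$. As the confounders become weak, effects are identified, uniformly over the dimension and the treatment rule, if and only if $\sum_j\kappa_j^{-1/2}=\infty$. Treatment may be deterministic. The proof gives a dimension-free bound on counterfactual error in terms of factual error, whose exponent has the optimal order when $\kappa_j$ grows like a power of $j$. From the bound we derive signed sample weights for average effects, with a matching minimax lower bound, and a convex learning objective for individual-level effects.

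## 1 Introduction

Consider a hospital that prescribes a drug whenever a risk score, computed from thousands of entries in a patient's record, exceeds a threshold. Everything that determines treatment is recorded, so there is no hidden confounding. Any handful of entries has nearly the same distribution among treated patients and controls. Yet no record could have appeared in both groups. Overlap, on which nonparametric identification rests, fails completely. Overlap is hard to maintain whenever many covariates carry information about treatment (D'Amour et al., 2021).

Johansson et al. (2020) bounded the risk of predicted potential outcomes by a weighted factual risk plus a distance between the treatment groups. Their bounds remain valid without overlap, but the distance term then does not vanish. They close by asking when identification can survive a failure of overlap. They conjecture that it often does in high dimensions, where many covariates confound only weakly or not at all.

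We give this conjecture a precise form and settle it in that form. Weak confounding alone is not enough. What decides the question is how quickly the interactions in the outcome die out. Let $\kappa_j$ be the order of interaction that suffices to approximate the outcome to within $e^{-j}$. Under a mild regularity condition on this sequence, the identified set shrinks to a point as the confounders become weak **if and only if**

$$\sum_{j\ge1}\kappa_j^{-1/2}=\infty .\tag{1}$$

The result is quantitative. For a hypothesis with factual error $e^{-L}$ and sufficiently weak confounders, the worst possible error in the whole population is as follows (Theorems 1 and 2).

| Order $\kappa_j$ | The class contains | Worst-case population error |
|---|---|---|
| $j$ | two-layer probit networks | $\exp\{-\Theta(L/\log L)\}$ |
| $j^\gamma,\ 1<\gamma<2$ | | $\exp\{-\Theta((L/\log L)^{2-\gamma})\}$ |
| $j^2$ | two-layer logistic networks | $\exp\{-\Theta(\log^2L)\}$ |
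| $j^\gamma,\ \gamma>2$ | | $\Theta(1)$, even at zero factual error |

No constant depends on the number of covariates. Overlap is required only in the covariates that individually have a noticeable effect on the outcome. In particular, under (1), joint overlap can be replaced by overlap in a bounded number of covariates at a time.

The proof has two parts. First, a function of many weak covariates that is small on the treated group must also have many small derivatives there, whatever the shape of the group. Second, a suitable measure of this flatness has an essentially bounded gradient, so concentration of measure spreads it to the whole population. Condition (1) says that this measure has unbounded range.

### Notation and terminology

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|g\|=(\mathbb E|g(X)|^2)^{1/2}$, and $\|g\|_T=(\mathbb E[Tg(X)^2])^{1/2}$. A function on $\{-1,1\}^d$ is identified with its multilinear polynomial, whose degree is its order of interaction. Its derivative $\partial_ig$ is half the difference between its values at $x_i=1$ and $x_i=-1$. We call $\|\partial_ig\|$ the *influence* of covariate $i$ on $g$. We put $\nabla_Vg=(\partial_ig)_{i\in V}$, and $\nabla^jg$ is the tensor of derivatives of order $j$.

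Positive constants $c,C$ may change from line to line. They depend only on the parameters $\alpha,\chi,\lambda,\eta$ and the sequence $\kappa$ introduced below.

## 2 Potential outcomes and weak confounders

Each unit has covariates $X\in\{-1,1\}^d$, a treatment $T\in\{0,1\}$ and potential outcomes $Y(0),Y(1)\in[0,1]$. We observe independent copies of $(X,T,Y)$ with $Y=Y(T)$. Let $\mu_t(x)=\mathbb E[Y(t)\mid X=x]$. The conditional average treatment effect (CATE) is $\tau=\mu_1-\mu_0$, and the propensity score is $\pi(x)=\Pr(T=1\mid X=x)$.

We state results for $\mu=\mu_1$. A hypothesis $f$ has factual error $\|f-\mu\|_T$ and population error $\|f-\mu\|$. Exchanging $T$ and $1-T$ gives the results for $\mu_0$, and the triangle inequality gives them for $\tau$.

### 2.1 Identifying assumptions

Fix $\alpha\in(0,1/2]$, $\chi\ge1$, $\lambda\ge2$ and $\eta\in(0,1/4]$. The next two assumptions hold throughout.

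**Assumption 1 (Ignorability).** $(Y(0),Y(1))$ is independent of $T$ given $X$.

**Assumption 2 (Weakly dependent covariates).**

1. Given the other covariates, each covariate takes either value with probability at least $\alpha$.
2. The covariates can be split into at most $\chi$ blocks such that those within a block are independent given all those outside it.
3. For every $S\subseteq\{1,\dots,d\}$, including the empty set, every conditional law given $X_S$ satisfies the log-Sobolev inequality
$$\operatorname{Ent}(g^2):=\mathbb E[g^2\log g^2]-\mathbb Eg^2\log\mathbb Eg^2\le\lambda\,\mathbb E|\nabla_{S^c}g|^2 .$$

Independent covariates with probabilities bounded away from zero satisfy Assumption 2. So do Ising models on graphs of bounded degree, with bounded fields and with absolute row sums of the coupling matrix bounded by a constant below one. For these, the blocks are color classes, and the log-Sobolev inequality is proved by Götze et al. (2019).

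**Definition 1 (Interaction profile).** A profile is a nondecreasing sequence of integers $\kappa=(\kappa_j)_{j\ge1}$ with $\kappa_j\ge j$ and $\kappa_{2j}\le D\kappa_j$ for some $D$. The class $\mathcal F_\kappa$ consists of the functions $\phi$ with $\|\phi\|\le1$ such that, for every $j\ge1$, some polynomial $q_j$ of degree at most $\kappa_j$ satisfies $\|\phi-q_j\|\le e^{-j}$.

The class $\mathcal F_\kappa$ is convex and symmetric. Put $\kappa(t)=\kappa_{\lceil t\rceil}$ and

$$\Psi(m)=\int_0^m\frac{dt}{\sqrt{\kappa(t)}},\qquad \mathcal E(L)=\Psi(L/\log L)^2 .$$

Then $\Psi$ is concave, $\Psi(m)\le2\sqrt m$, and (1) says that $\Psi(\infty)=\infty$. With $a=\log_2D$,

$$\kappa(t')\le D\,(t'/t)^a\,\kappa(t)\qquad\text{for }0<t\le t'.\tag{2}$$

We measure the lack of overlap in a set $S$ of covariates by

$$\zeta(S)=\Pr\big\{\Pr(T=1\mid X_S)<\eta\big\}.$$

**Definition 2 (Weak confounding).** A *design* is a law of $(X,T)$ together with a set $I$ of covariates, called near-instruments. It has *order* $r\ge1$ if $\zeta(S)\le1/r$ for every $S\subseteq I^c$ with $|S|\le r$. At this order, a function $f$ is *admissible* if $f\in\mathcal F_\kappa$, $0\le f\le1$, and $\|\partial_if\|\le1/r$ for every $i\in I$.

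A large $r$ means weak confounders. The definition covers three situations.

- *Weak effects on the outcome.* Let $I$ contain every covariate. The treatment rule is then arbitrary, subject only to $\Pr(T=1)\ge\eta$.
- *Marginal overlap.* Let $I=\emptyset$. Covariates may affect the outcome strongly, and overlap is needed only for $r$ of them at a time.
- *Each covariate is weak on one side.* Suppose the covariates are independent, $\Pr(T=1)\ge2\eta$, and each covariate has influence at most $\eta/r$ on $\mu$ or on $\pi$. Take $I=\{i:\|\partial_i\pi\|>\eta/r\}$. For $S\subseteq I^c$ with $|S|\le r$, the Efron–Stein inequality gives $\operatorname{Var}\mathbb E[\pi\mid X_S]\le\eta^2/r$. Hence $\zeta(S)\le1/r$.

**Plausibility of the outcome model.** By the log-Sobolev inequality and Herbst's argument, $w\cdot(X-\mathbb EX)$ is sub-Gaussian with scale $C|w|$. Taylor's formula therefore approximates $e^{\mathrm iw\cdot X}$ by a polynomial of degree at most $k$ with error at most

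$$(C|w|/\sqrt k)^k.\tag{3}$$

For uniform $X$ one can take $C=4$. The logistic and probit links equal

$$\frac12+\int_0^\infty\frac{\sin\omega z}{\sinh\pi\omega}\,d\omega\qquad\text{and}\qquad\frac12+\int_0^\infty\frac{\sin\omega z}{\pi\omega}\,e^{-\omega^2/2}\,d\omega .$$

Integrating the smaller of (3) and one shows that a unit with bounded $|w|$ is approximated at degree $k$ with error $Ce^{-c\sqrt k}$ and $Ce^{-ck}$, respectively. So two-layer networks of any width, with bounded Euclidean inner weights and bounded $\ell_1$ outer weights, have $\kappa_j=O(j^2)$ or $\kappa_j=O(j)$. Both profiles satisfy (1).

## 3 Related work

**Learning guarantees without overlap.** The bounds of Johansson et al. (2020) retain a distance between the groups. Those of Johansson et al. (2019) for non-invertible representations retain an unobservable information loss. Mou et al. (2023) obtain optimal rates for kernel classes under degenerate overlap, and a recent preprint (arXiv:2612.45279) derives minimax rates for extrapolation when the CATE alone is restricted. Our concern is a guarantee that is uniform over dimensions and treatment rules.

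**Prognostic scores.** Luo et al. (2017), Wu and Fukumizu (2022) and Clivio et al. (2026) replace overlap in $X$ by overlap in a low-dimensional score. We assume no low-dimensional structure.

**Extrapolation of polynomials.** The closest work is that of Kalavasis et al. (2024). They prove transfer inequalities for polynomials of fixed degree, including low-influence polynomials on the Boolean cube, using the inequality of Carbery and Wright (2001) and the invariance principle. The idea that low influence permits extrapolation is theirs. Cai et al. (2025) characterize identifiability by an abstract distinguishability condition and verify it for polynomial outcomes without overlap. Dong and Ma (2023) study additive models under marginal overlap.

These results do not reach our classes by truncation. The Carbery–Wright constant at degree $k$ is of order $(Ck)^k$, which overwhelms the truncation error $e^{-j}$ at every degree $\kappa_j\ge j$. To our knowledge, neither the threshold (1) nor a dimension-free bound for these classes was known, even for independent covariates.

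**Mathematical sources.** Condition (1) is an analogue of the Denjoy–Carleman condition. Tracking a weighted size of all derivatives is the method of Bang (1953), which Nazarov et al. (2004) used to prove Remez inequalities in one variable. Lemma 3 is a vector form of the strong anticoncentration lemma of Kane (2014); Kelley and Meka (2022) apply such bounds to successive derivatives. Lemma 4 uses the replacement method of Mossel et al. (2010). Our counterexample starts from the classical convolution of boxes (Hörmander, 1990, Section 1.3).

## 4 Generalization bounds without overlap

We bound population error by factual error in three steps.

1. We bound the derivatives of functions in $\mathcal F_\kappa$.
2. We show that a polynomial in weak covariates is rarely small where its gradient is large.
3. We show that the resulting flatness spreads from the treated group to the population.

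### 4.1 Growth of derivatives

Let $B=\chi/(2\alpha)$. Polynomials may take values in a Euclidean space of any dimension, and degree bounds $k$ are at least one.

**Lemma 1.** *A polynomial $Q$ of degree at most $k$ satisfies $\|\nabla Q\|^2\le Bk\|Q\|^2$ and $\mathbb E|Q|^4\le e^{2\lambda Bk}\|Q\|^4$.*

*Proof.* Condition on the covariates outside one block. Those inside are independent, with variances $\sigma_i^2\ge2\alpha$. Expanding $Q$ in the orthonormal products of their standardized versions gives $\sum_i\sigma_i^2\,\mathbb E|\partial_iQ|^2\le k\,\mathbb E|Q|^2$, where $i$ ranges over the block. Average, and sum over blocks, to obtain the first claim.

The function $g=|Q|^2$ has degree at most $2k$. Normalize it so that $\mathbb Eg^2=1$. The log-Sobolev inequality and the first claim give $\mathbb E[g^2\log g]\le\lambda Bk$. Jensen's inequality for the law with density $g^2$ then gives $\mathbb Eg\ge e^{-\lambda Bk}$. ∎

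**Lemma 2.** *There is a constant $A\ge1$ such that, for $\phi\in\mathcal F_\kappa$, $L\ge1$ and $j\ge0$,*

$$\|\nabla^jq_L\|\le2\,(A/2)^j\prod_{i\le j}\sqrt{\kappa_i},\qquad\|\nabla(\phi-q_L)\|\le C\sqrt{\kappa_L}\,e^{-L}.$$

*In particular, $\|\nabla\phi\|\le C$.*

*Proof.* With $q_0=0$ we have $\|q_l-q_{l-1}\|\le4e^{-l}$. The case $j=0$ is immediate. For $j\ge1$, (2) gives $\kappa_l\le C\kappa_je^{l/j}$. Applying Lemma 1 $j$ times,

$$\|\nabla^jq_L\|\le4\sum_{l\ge1}(B\kappa_l)^{j/2}e^{-l}\le(C\kappa_j)^{j/2}.$$

Also by (2), $\kappa_j^j\le D^j(j^j/j!)^a\prod_{i\le j}\kappa_i\le C^j\prod_{i\le j}\kappa_i$. This proves the first bound. The second follows from (2) and $\|\nabla(\phi-q_L)\|\le4\sum_{l>L}\sqrt{B\kappa_l}\,e^{-l}$. ∎

### 4.2 Small polynomials have small gradients

**Lemma 3.** *If $G$ is a standard Gaussian vector and $Q$ has degree at most $k$, then $\Pr\{|Q(G)|<t|\nabla Q(G)|\}\le Ck^2t$ for every $t>0$.*

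*Proof.* Take independent standard Gaussian vectors $G',G''$ and put

$$h(\theta)=\langle G'',Q(G\cos\theta+G'\sin\theta)\rangle .$$

Given $G$, the derivative $h'(0)$ has second moment $|\nabla Q|^2$ and fourth moment at most $9|\nabla Q|^4$. By the Paley–Zygmund inequality, $|h'(0)|\ge|\nabla Q|/2$ with probability at least $1/16$. By Chebyshev's inequality, $|h(0)|>6|Q|$ with probability at most $1/36$. The probability in the lemma is therefore at most $30\Pr\{|h(0)|<12t|h'(0)|\}$.

The law of $(h(\theta),h'(\theta))$ does not depend on $\theta$. It thus suffices to bound, for each fixed nonzero $h$, the fraction of angles with $|h|<12t|h'|$. We may assume $t\le1/(24k)$. Since $h$ is a trigonometric polynomial of degree at most $k$, there are at most $2k$ complex numbers $z_l$ such that

$$|h'/h|\le k+\sum_l|e^{\mathrm i\theta}-z_l|^{-1}.$$

At the angles in question, $e^{\mathrm i\theta}$ is within $48kt$ of some $z_l$. Their fraction is at most $Ck^2t$. ∎

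**Lemma 4.** *Let $S,V$ be disjoint sets of covariates, let $Q$ have degree at most $k$, and let $0<s\le s'$. There is a function $\rho\ge0$ such that*

$$\Pr\big\{|Q|\le s,\ |\nabla_VQ|\ge s'\,\big|\,X_S\big\}\le Ck^2\frac{s}{s'}+\rho(X_S),\qquad\mathbb E\rho\le\frac{e^{Ck}}{s^3}\sum_{i\in V}\|\partial_iQ\|^3 .$$

*Proof.* On this event, $|\nabla_{V'}Q|\ge s'/\sqrt\chi$ for the intersection $V'$ of $V$ with some block. Fix such a $V'$ and condition on all covariates outside it. Those inside are independent.

Let $W=(Q,\nabla_{V'}Q)$. Take a smooth $\psi$ with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[4,\infty)$, and put

$$\Theta(y,v)=\psi(|y|^2/s^2)\,\big\{1-\psi(4\chi|v|^2/s'^2)\big\}.$$

Then $\Theta(W)=1$ on the event for $V'$. The third derivative of $\Theta$ has operator norm at most $C/s^3$, in any dimension.

Replace the $X_i$, $i\in V'$, one at a time by independent Gaussians with the same conditional means and variances. Since $W$ is affine in each coordinate, Taylor's formula shows that step $i$ changes $\mathbb E\Theta(W)$ by at most $Cs^{-3}\,\mathbb E|\partial_iW|^3$, evaluated at the partly replaced input.

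If $\xi$ is standardized, has bounded fourth moment, and is independent of the vectors $P_0,P_1$, then expanding the fourth power gives

$$\|P_0+\xi P_1\|_4^2\le\|P_0\|_4^2+C\|P_1\|_4^2 .$$

By induction on the number of variables, multilinear polynomials of degree at most $k$ in the partly replaced input satisfy $\|P\|_4\le C^k\|P\|_2$. Replacement does not change their second moments. The total change is therefore at most $e^{Ck}s^{-3}\sum_{i\in V'}\mathbb E|\partial_iW|^3$, now under the original conditional law. After averaging over the conditioning, Lemma 1 bounds each third moment by $e^{Ck}\|\partial_iQ\|^3$.

Once all coordinates are replaced, $\Theta(W)>0$ implies $|Q|\le2s$ and $|\nabla_{V'}Q|\ge s'/(2\sqrt\chi)$. The variances are at least $2\alpha$, so Lemma 3 bounds this probability by $Ck^2s/s'$. Sum over blocks and take expectations given $X_S$. ∎

### 4.3 From the treated group to the population

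**Lemma 5.** *Work under a conditional law given $X_S$, and let $\nu\ge1$ be an integer. Suppose that $g\ge0$, $\Pr(g=0)\ge\eta/2$, and $|\nabla_{S^c}g|^2\le1+Z$, where $Z\ge0$ and $\mathbb EZ\le2^{-\nu}$. Then $\Pr(g>C\sqrt\nu)\le(1-\eta/2)^\nu$.*

*Proof.* Write $P(t)=\Pr(g>t)$ and $h=\min\{(g-t)_+,\Delta\}$. Jensen's inequality gives $\operatorname{Ent}(h^2)\ge\mathbb Eh^2\,\log(1/P(t))$. Every edge of the cube along which $h$ changes has an endpoint in $\{g>t\}$, and this endpoint carries at least a fraction $\alpha$ of the probability of the edge. Hence

$$\Delta^2\,P(t+\Delta)\log\frac1{P(t)}\le\frac\lambda\alpha\,\{P(t)+\mathbb EZ\}.$$

Let $\beta=1-\eta/2$. If $P(t)\le\beta^i$ with $1\le i\le\nu$, then $\Delta=C/\sqrt i$ gives $P(t+\Delta)\le\beta^{i+1}$. Start from $P(0)\le\beta$ and add the increments. ∎

The next lemma is the core of the argument.

**Lemma 6.** *There are constants $c_0,C_0,L_0$ with the following property. Let $L\ge L_0$ be an integer, and let $\phi\in\mathcal F_\kappa$ satisfy $\|\phi\|_T\le e^{-L}$. Let $S$ contain every covariate whose influence on $\phi$ exceeds $e^{-C_0\kappa_L}$. Suppose that $b\in[1,\log L]$ and integers $1\le\nu\le u$ satisfy*

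$$\Psi(c_0bL/\log L)-\Psi(u)\ge C_0e^b\sqrt\nu .\tag{4}$$

*Then $\Pr(|\phi|>2e^{-u})\le Ce^{-c\nu}+\zeta(S)$.*

*Proof.* Put $q=q_L$, $k=\kappa_L$ and $\delta=e^{-C_0k/2}$. Note that $L\le k\le CL^a$. The constants $C$ below do not depend on $C_0\ge2$. We choose $C_0$ last, large enough that every term $e^{Ck}\delta$ is at most $e^{-L}$.

Split $S^c$ into $U=\{i\notin S:\|\partial_iq\|>\delta\}$ and the remainder $V$. Lemma 2 gives $|U|\le C/\delta^2$. Influences on $\phi$ outside $S$ are at most $\delta^2$, so $\|\nabla_U\phi\|^2\le C\delta^2$. Using Lemma 2 again,

$$\|\nabla_Uq\|^2\le Cke^{-2L},\qquad\sum_{i\in V}\|\partial_iq\|^3\le C\delta .\tag{5}$$

For the rest of the proof, $\nabla$ means $\nabla_{S^c}$. Define

$$N_j=|\nabla^jq|,\qquad M_j=(Ae^b)^j\prod_{i\le j}\sqrt{\kappa_i},\qquad\mathbf J=\Big(\frac{\nabla^jq}{M_j}\Big)_{j\ge0},\qquad J=|\mathbf J| .$$

Thus $\mathbf J$ is a vector polynomial of degree at most $k$, $|q|\le J$, and $M_j^2\ge j!$. By Lemma 2,

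$$H^2:=\sum_{j\ge0}e^{2bj}N_j^2/M_j^2\qquad\text{satisfies}\qquad\mathbb EH^2\le6 .$$

Let $j_*=\lfloor L/(16\log k)\rfloor$ and $m=bj_*/2$. For suitable $c_0$ and $L_0$,

$$c_0bL/\log L\le m\le L/32,\qquad(Bk)^{j_*}\le k^{4j_*}\le e^{L/4}.$$

In particular, (4) implies $u<m$.

*Step 1: $J$ is small on much of the treated group.* Put $s_j=e^{-L/2}k^{4j}$. Since $\|q\|_T\le2e^{-L}$, we have $\Pr(T=1,\,N_0>s_0)\le4e^{-L}$.

Fix $j<j_*$ and let $Q=\nabla^jq$. If $N_j\le s_j$ and $N_{j+1}>s_{j+1}$, then one of two events occurs.

- The first is $|\nabla_UQ|\ge s_0$. By Lemma 1 and (5), it has probability at most $e^L(Bk)^j\,Cke^{-2L}\le Cke^{-3L/4}$.
- The second is $|Q|\le s_j$ together with $|\nabla_VQ|\ge s_{j+1}/2$. By Lemma 4, its probability given $X_S$ is at most $Ck^{-2}+\rho_j(X_S)$. Since $\|\partial_iQ\|\le(Bk)^{j/2}\|\partial_iq\|$, (5) gives $\mathbb E\rho_j\le e^{Ck}\delta\le e^{-L}$.

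The terms $Ck^{-2}$ sum to at most $\eta/4$ when $L_0$ is large. Also $\Pr(H>e^m/2)\le24e^{-2m}$. A treated unit outside all these events has $N_j\le e^{-L/4}$ for every $j\le j_*$, and therefore

$$J^2\le e^{-L/2}\sum_j\frac1{j!}+e^{-4m}H^2\le e^{-2m}.$$

So $\Pr(J\le e^{-m}\mid X_S)\ge\Pr(T=1\mid X_S)-\eta/4-\rho(X_S)$, where $\rho\ge0$ and $\mathbb E\rho\le Ce^{-2m}$. By Markov's inequality,

$$\Pr(J\le e^{-m}\mid X_S)\ge\eta/2\tag{6}$$

outside an event of probability at most $\zeta(S)+Ce^{-2m}$.

*Step 2: a transform of $J$ has essentially bounded gradient.* Define $g=F(J)$, where $F(0)=0$ and

$$F'(v)=\frac{\mathbf 1\{e^{-m}\le v\le e^{-u}\}}{v\sqrt{\kappa(\log(1/v))}} .$$

Then $g=0$ when $J\le e^{-m}$, and $g=\Psi(m)-\Psi(u)$ when $J\ge e^{-u}$. Put $\Delta_i=|\partial_i\mathbf J|$ for $i\notin S$. Flipping covariate $i$ changes $J$ by at most $2\Delta_i$. At a given point, call $i$ *small* if $\Delta_i\le e^{-m}/4$.

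Suppose that $i$ is small and $\partial_ig\ne0$. Every $v\in[e^{-m},e^{-u}]$ crossed by the flip satisfies $|v-J|\le v/2$. Hence $\ell:=\log(1/J)\ge u/2$, and by (2),

$$|\partial_ig|\le\frac{C\Delta_i}{J\sqrt{\kappa(\ell)}}.\tag{7}$$

The definition of $M_j$ gives the identity

$$\sum_i\Delta_i^2=A^2e^{2b}\sum_{j\ge1}\kappa_j\frac{N_j^2}{M_j^2}.$$

Split the last sum at $j_0=\lceil2\ell+2\log_+H\rceil$. The terms up to $j_0$ contribute at most $\kappa_{j_0}J^2$. The others contribute at most

$$H^2\sup_{j>j_0}\kappa_je^{-2j}\le CH^2e^{-j_0}\le CJ^2 .$$

Combining this with (7) and (2),

$$\sum_{i\text{ small}}(\partial_ig)^2\le Ce^{2b}\Big(1+\frac{\log_+H}{u}\Big)^a\le Ce^{2b}(1+He^{-u}).$$

This bound is trivial at points where no small covariate changes $g$.

Since $F'\le e^m$, the covariates that are not small contribute at most

$$Z'=e^{2m}\sum_{i\in U}\Delta_i^2+4e^{3m}\sum_{i\in V}\Delta_i^3 .$$

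For the first sum, use (5) and Lemma 1 at orders up to $j_*$, and Lemma 2 at higher orders:

$$\mathbb E\sum_{i\in U}\Delta_i^2\le(j_*+1)\,e^{L/4}\,Cke^{-2L}+\sum_{j>j_*}A^24^{-j}\kappa_{j+1}e^{-2bj}\le Ce^{-4m}.$$

For the second, Lemma 1 gives $\|\Delta_i\|^2\le\|\partial_iq\|^2\sum_j(Bk)^j/j!$, and then $\mathbb E\Delta_i^3\le e^{Ck}\|\partial_iq\|^3$. By (5), $\mathbb EZ'\le Ce^{-2m}+e^{Ck}\delta\le Ce^{-u}$. Altogether,

$$|\nabla g|^2\le Ce^{2b}(1+Z),\qquad Z\ge0,\qquad\mathbb EZ\le Ce^{-u}.$$

*Step 3: concentration.* Since $\nu\le u$, we have $\mathbb E[Z\mid X_S]\le2^{-\nu}$ outside an event of probability at most $C(2/e)^\nu$. Where this and (6) hold, Lemma 5 gives

$$\Pr(g>Ce^b\sqrt\nu\mid X_S)\le(1-\eta/2)^\nu .$$

By (4), for $C_0$ large, the event on the left contains $\{J\ge e^{-u}\}$. Thus $\Pr(|q|\ge e^{-u})\le Ce^{-c\nu}+\zeta(S)$. Finally, $\Pr(|\phi-q|>e^{-u})\le e^{2u-2L}\le e^{-\nu}$. ∎

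### 4.4 Bounds on the population error

In the main result, $\phi$ stands for the error $(f-\mu)/2$ of a hypothesis.

**Theorem 1.** *Let $\phi\in\mathcal F_\kappa$ satisfy $\|\phi\|_T\le e^{-L}$ for an integer $L\ge2$. Let $S$ contain every covariate whose influence on $\phi$ exceeds $e^{-C_0\kappa_L}$. Then, for every dimension and every treatment rule,*

$$\mathbb E\min(\phi^2,1)\le Ce^{-c\mathcal E(L)}+\zeta(S).\tag{8}$$

*If $\kappa_j=O(j^\gamma)$ for some $\gamma<2$, then also*

$$\Pr\big(|\phi|>Ce^{-cL}\big)\le C\exp(-cL^{1-\gamma/2})+\zeta(S).\tag{9}$$

*Proof.* Bounded values of $L$ are covered by enlarging $C$.

For (8), take $b=1$ and $m=c_0L/\log L$ in Lemma 6, with $u=\nu=\lfloor\Psi(m)^2/(eC_0+2)^2\rfloor$. If $u\ge1$, then (4) holds because $\Psi(u)\le2\sqrt u$. Hence

$$\mathbb E\min(\phi^2,1)\le4e^{-2u}+Ce^{-cu}+\zeta(S),$$

and this is trivial if $u=0$. Concavity gives $\Psi(m)^2\ge c\,\mathcal E(L)$.

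For (9), take $b=\frac{2-\gamma}4\log L$, $m=c_0bL/\log L$ and $u=\lfloor m/2\rfloor$. Then $u\asymp L$ and $\Psi(m)-\Psi(u)\ge cL^{1-\gamma/2}=ce^{2b}$. So (4) holds with $\nu=\lfloor cL^{1-\gamma/2}\rfloor$ for a small enough $c$. ∎

**Corollary 1.** *There is a constant $C_1$ with the following property. Suppose the design has order $r\ge e^{C_1\kappa_L}$. If $\phi\in\mathcal F_\kappa$ has influences at most $1/r$ on $I$ and $\|\phi\|_T\le e^{-L}$, then $\mathbb E\min(\phi^2,1)\le Ce^{-c\mathcal E(L)}$. In particular, for admissible $f$ and $\mu$,*

$$\|f-\mu\|_T\le e^{-L}\quad\Longrightarrow\quad\|f-\mu\|^2\le Ce^{-c\mathcal E(L)}.$$

*Proof.* Let $S$ consist of exactly the covariates with influence above $e^{-C_0\kappa_L}$. Since $\|\nabla\phi\|\le C$, it has at most $Ce^{2C_0\kappa_L}$ elements. For $C_1$ large, $|S|\le r$ and $S\cap I=\emptyset$. Thus $\zeta(S)\le1/r\le e^{-L}$, which is absorbed in (8) because $\mathcal E(L)\le4L/\log L$. ∎

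**Overlap in strong covariates.** The only overlap term in (8) concerns $X_S$. All other covariates may jointly determine treatment and jointly account for all of the variation in the outcome.

**Individual-level error.** The mean squared error decays more slowly than any power of the factual error. For $\gamma<2$, (9) attributes this to a small group of patients. Outside a fraction $\zeta(S)+o(1)$ of the population, the error is at most a fixed power of the factual error.

## 5 Tightness of the bounds

Let $X$ be uniform on the cube, and put

$$Z=d^{-1/2}\sum_iX_i,\qquad T=\mathbf 1\{|Z|\le1\}.\tag{10}$$

For fixed $r$, the central limit theorem gives $\Pr(T=1\mid X_S)\to0.68\ldots$ as $d\to\infty$, uniformly over $|S|\le r$ and over the values of $X_S$. For large $d$ this design therefore has order $r$, for both arms and every choice of $I$.

**Lemma 7.** *Fix $r$ and an integer $m\ge1$. For all large $d$, design (10) has a function $f$, admissible for every $I$, with*

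$$f\le\{e(1+\Psi(m))\}^{-m}\ \text{ on the treated group},\qquad\mathbb Ef\ge\exp\{-C(1+\Psi(m))^2\}.$$

*If $\Psi(\infty)<\infty$, one may take $m=\infty$, and $f$ then vanishes on the treated group.*

*Proof.* Put $\omega_j=\sqrt{\kappa_j}/(8e^4)$. By (3), for $|\omega|\le2\omega_j$, the function $e^{\mathrm i\omega Z}$ is within $e^{-4j}$ of a polynomial of degree at most $\kappa_j$.

Let $\varphi$ be the density of a sum of independent uniform variables: two on $[-1,1]$, and one on $[-e^2/\omega_j,e^2/\omega_j]$ for each $j\le m$. It is Lipschitz and supported on $[-W,W]$, where $W=2+8e^6\Psi(m)$. With $\operatorname{sinc}z=(\sin z)/z$, it is the Fourier integral of

$$\frac1{2\pi}\operatorname{sinc}^2(\omega)\prod_{j\le m}\operatorname{sinc}(e^2\omega/\omega_j).$$

This spectrum has total absolute mass at most $1/2$, so $0\le\varphi\le1/2$. Its mass on $|\omega|>\omega_j$ is at most $e^{-2j}/2$ for $j\le m$. Consequently every translate of $\varphi$, evaluated at $Z$, is within $e^{-2j}$ of a polynomial of degree at most $\kappa_j$, for each $j\le m$.

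If $m=\infty$, take $f=\varphi(Z-W-1)$. It lies in $\mathcal F_\kappa$ and vanishes when $Z\le1$. Its influences are $O(d^{-1/2})$. By the central limit theorem, $\mathbb Ef$ tends to a limit that is at least the standard normal density at $2W+1$.

Now let $m<\infty$. Put $R=32e^4(1+\Psi(m))$, $s(z)=\operatorname{sinc}^2(z/R)$, and

$$v(z)=\Pr\{\operatorname{Binomial}(2m,1-s(z))\ge m\}.$$

Union bounds give $v\le\{4(1-s)\}^m$ and $1-v\le(4s)^m$. So $v\le R^{-m}$ on $[-1,1]$, and $1-v\le9^{-m}$ on $[6R,\infty)$. The spectrum of $s$ is a probability measure on $[-2/R,2/R]$. Hence the spectrum of $v$ has absolute mass at most $9^m$ and lies in $|\omega|\le4m/R$. Since $\Psi(m)\ge m/\sqrt{\kappa_m}$, we have $4m/R\le\omega_m$.

Let $\tilde\varphi(z)=\varphi(z-W-6R)$. Obtain $h$ by deleting the frequencies of $\tilde\varphi$ beyond $\omega_m$ and adding the constant $e^{-2m}/2$. Then $\tilde\varphi\le h\le\tilde\varphi+e^{-2m}$. Define $f=h(Z)v(Z)$. We have

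$$\tilde\varphi/2\le hv\le1,\qquad|hv-\tilde\varphi|\le\tfrac32e^{-2m}.$$

For $j\le m$, the distance from $f$ to the polynomials of degree at most $\kappa_j$ is thus at most $\frac52e^{-2j}\le e^{-j}$. For $j>m$, the spectrum of $hv$ lies in $|\omega|\le2\omega_j$ and has mass at most $9^m$, so this distance is at most $9^me^{-4j}\le e^{-j}$. Hence $f\in\mathcal F_\kappa$.

The function $hv$ is Lipschitz and does not depend on $d$, so the influences of $f$ tend to zero. On the treated group, $f\le R^{-m}$. Finally, the limit of $\mathbb Ef$ is at least half the standard normal density at $2W+6R$. ∎

Let $\Omega(\varepsilon,r)$ be the supremum of $\|f-\mu\|$ over all dimensions, all designs of order $r$, and all admissible $f,\mu$ with $\|f-\mu\|_T\le\varepsilon$. Thus $\Omega(0,r)$ is the largest diameter of an identified set.

**Theorem 2 (Threshold for identification).**

1. *If $\sum_j\kappa_j^{-1/2}=\infty$, then $\Omega(\varepsilon,r)\to0$ as $\varepsilon\to0$ and $r\to\infty$.*
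2. *If $\sum_j\kappa_j^{-1/2}<\infty$, then $\Omega(0,r)\ge c$ for every $r$. Moreover, there are two admissible outcome models with the same observed distribution whose average treatment effects differ by at least $c$.*
3. *If $\kappa_j\asymp j^\gamma$ with $1\le\gamma\le2$, then for all large $L$ and all $r\ge e^{C_1\kappa_L}$,*

$$\log\frac1{\Omega(e^{-L},r)}\asymp\mathcal E(L)\asymp\begin{cases}(L/\log L)^{2-\gamma},&\gamma<2,\\ \log^2L,&\gamma=2.\end{cases}$$

*Proof.* Part 1 and the upper bound on $\Omega$ in part 3 follow from Corollary 1.

For the lower bounds, compare $\mu=0$ with the function of Lemma 7, using Bernoulli outcomes and $Y(0)=0$. Take $m=\infty$ for part 2. For part 3, take $m=\lceil CL/\log L\rceil$ if $\gamma<2$, in which case $\Psi(m)\asymp m^{1-\gamma/2}$, and take $m=L$ if $\gamma=2$. In both cases $f\le e^{-L}$ on the treated group and $\mathbb Ef\ge e^{-C\mathcal E(L)}$. ∎

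In part 2, every covariate has vanishing influence on both treatment and outcome. No degree of weakness compensates for a failure of (1).

## 6 Estimation

### 6.1 Signed sample weights for average effects

Suppose first that the design is known, as when an algorithm assigns treatment in a population with a known covariate distribution. The passage from Corollary 1 to weights uses the duality behind minimax linear estimation (Donoho, 1994).

**Theorem 3.** *Let $L=\lfloor(\log n)/4\rfloor\ge2$, and let the design have order $r\ge e^{C_1\kappa_L}$. There is a weighting function $w$, not depending on the outcomes, such that for every admissible $\mu$,*

$$\mathbb E\Big(\frac1n\sum_{l=1}^nT_l\,w(X_l)\,Y_l-\mathbb E\mu(X)\Big)^2\le Ce^{-c\mathcal E(\log n)}.$$

*If $\kappa_j\asymp j^\gamma$ with $1\le\gamma\le2$, then for large $n$ and every $r$ there is a known design of order $r$ in which every estimator has worst-case mean squared error at least $e^{-C\mathcal E(\log n)}$.*

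*Proof.* Let $\mathcal K$ consist of the $\phi\in\mathcal F_\kappa$ with $|\phi|\le1$ and influences at most $1/r$ on $I$. This set is convex, compact and symmetric, and it contains every admissible $\mu$. By Corollary 1, with $\varepsilon=Ce^{-c\mathcal E(L)}$,

$$\mathbb E\phi\le\varepsilon+e^L\|\phi\|_T\qquad\text{for all }\phi\in\mathcal K.$$

Equivalently, $\max_{\phi\in\mathcal K}\min_{\|w\|_T\le e^L}\{\mathbb E\phi-\mathbb E[Tw\phi]\}\le\varepsilon$. The minimax theorem and symmetry give a single $w$ with $\|w\|_T\le e^L$ and

$$\sup_{\phi\in\mathcal K}\big|\mathbb E\phi-\mathbb E[Tw\phi]\big|\le\varepsilon .\tag{11}$$

The estimator has bias at most $\varepsilon$ and variance at most $e^{2L}/n\le n^{-1/2}$. This proves the upper bound.

For the lower bound, use the pair from part 3 of Theorem 2 with $L=\lceil\log2n\rceil$. The two laws of the sample are within $ne^{-L}\le1/2$ in total variation, and their targets differ by at least $e^{-C\mathcal E(\log n)}$. Le Cam's two-point bound completes the proof. ∎

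The left side of (11) is an integral probability metric between the population and the re-weighted treated group, like the distance term of Johansson et al. (2020). Under (1) it can be driven to zero although the two groups have disjoint supports. This requires negative weights. For example, if treatment is given only when $Z>1$, normalized nonnegative weights cannot balance the logistic function of $Z$.

### 6.2 A convex objective for individual-level effects

Now suppose that only $\kappa$, $\alpha$ and $I$ are known. Write $\|\cdot\|_n$ for the empirical norm over all units, treated and control. For an integer $N$, choose polynomials $p_1,\dots,p_N$ with $\deg p_j\le\kappa_j$ and sum $q$ to solve

$$\begin{aligned}\text{minimize}\quad&\frac1n\sum_{l=1}^nT_l\,\{Y_l-q(X_l)\}^2\\ \text{subject to}\quad&\|p_j\|_n\le8e^{-j}\ \ (j\le N),\qquad\|\partial_iq\|_n\le4e^{-N}/\sqrt\alpha\ \ (i\in I).\end{aligned}\tag{12}$$

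Let $\hat f$ be the solution $\hat q$ clipped to $[0,1]$. The controls enter through the constraints, which limit high-order interactions in the region where $Y(1)$ is never observed.

**Theorem 4.** *Let $L\ge2$ and $N=\lceil C_1\kappa_L\rceil$. Suppose that the design has order $r\ge e^N$, that $\mu$ is admissible, and that $n\ge(Cd)^{2\kappa_N}$. Then $\mathbb E\|\hat f-\mu\|^2\le Ce^{-c\mathcal E(L)}$.*

The proof is in Appendix A. Problem (12) is convex and has at most $N(d+1)^{\kappa_N}$ variables. Under (1), and with sufficiently weak confounders, the CATE can therefore be learned to any fixed accuracy from a sample and a convex program of size polynomial in $d$, with no model for the treatment rule.

## 7 Discussion

In the form studied here, the conjecture of Johansson et al. (2020) holds exactly when the interaction profile satisfies (1). Below the threshold, overlap is needed only in individually influential covariates. Above it, even the average effect is unidentified, however weak the confounders are.

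The identification is a limiting statement. For a fixed number of binary covariates and a deterministic rule, the identified set typically has positive diameter. Theorem 2 says when that diameter tends to zero. We have determined the order of the exponent as a function of the factual error, but we do not claim that the required order $r$, or the sample size in Theorem 4, is optimal. Like any assumption that permits extrapolation, membership in $\mathcal F_\kappa$ cannot be fully checked from factual outcomes.

Rare covariates are a real obstacle. Suppose each covariate is present independently with probability $1/d$, and treatment is given when the number present is even. Overlap of every fixed order holds for large $d$. The indicator of an odd count vanishes on the treated group, and its squared approximation error at degree $k$ is at most $4^{k+1}/(k+1)!$. A fixed multiple of it thus lies in every $\mathcal F_\kappa$, so Assumption 2 cannot be replaced by independence alone. Finding the right condition for sparse records is a natural next question.

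## Appendix A. Proof of Theorem 4

Let $\psi$ be an orthonormal basis, under the law of $X$, of the polynomials of degree at most $\kappa_N$. It has at most $(d+1)^{\kappa_N}$ entries. By Lemma 1, each entry has fourth moment at most $e^{C\kappa_N}$.

By Chebyshev's inequality, the sample means of $\psi\psi^\top$, $T\psi\psi^\top$ and $TY\psi$ are all within $e^{-2N}$ of their expectations in Euclidean norm, except with probability at most

$$3\,(d+1)^{2\kappa_N}\,e^{C\kappa_N+4N}/n\le e^{-N}.$$

Work on this event. The norms $\|\cdot\|_n$ and $\|\cdot\|$ then agree within a factor of two on the span of $\psi$.

Let $q_j$ be the approximants of $\mu$, with $q_0=0$, and put $p_j=q_j-q_{j-1}$. Then $\|p_j\|\le4e^{-j}$. Part 1 of Assumption 2 gives $\|\partial_ig\|\le\|g\|/\sqrt{2\alpha}$ for every $g$. So for $i\in I$,

$$\|\partial_iq_N\|\le1/r+e^{-N}/\sqrt{2\alpha}\le2e^{-N}/\sqrt\alpha .$$

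Thus $q_N$ is feasible for (12).

Conversely, every feasible point has $\|p_j\|\le16e^{-j}$, so its sum satisfies $q/10\in\mathcal F_\kappa$. In particular, the coefficient vector of $q$ in the basis $\psi$ has norm at most $10$. By ignorability, the objective therefore equals $\|q-\mu\|_T^2$ plus a term free of $q$, up to an error of at most $120e^{-2N}$. Comparing $\hat q$ with $q_N$ gives

$$\|\hat q-\mu\|_T^2\le241\,e^{-2N}.$$

For a large constant $C$, the function $\phi=(\hat q-\mu)/C$ lies in $\mathcal F_\kappa$, has influences at most $e^{-N}$ on $I$, and satisfies $\|\phi\|_T\le e^{-N}\le e^{-L}$. A design of order $r\ge e^N$ also has order $e^N$, so Corollary 1 applies. Since $|\hat f-\mu|\le\min(1,C|\phi|)$, we obtain $\|\hat f-\mu\|^2\le Ce^{-c\mathcal E(L)}$. The exceptional event contributes at most $e^{-N}$ to the expectation, which is absorbed in this bound. ∎
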